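\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\gB}{\mathsf{B}}
\newcommand{\gC}{\mathsf{C}}
\newcommand{\gI}{\mathsf{I}}

\begin{document}

\title{Hardness of Cut-Set Bound Computation and Power Optimization for Gaussian Relay Networks}
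\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parvaresh and Etkin showed that the cut-set bound of a full-duplex Gaussian relay network with $n$ nodes can be computed in polynomial time when the channel inputs are restricted to be independent. The restricted value is within $n$ bits, and within a factor $n$, of the cut-set bound itself, which allows correlated inputs. We show that a linear gap and a polynomial factor are both unavoidable unless $\mathrm{P}=\mathrm{NP}$. For an absolute constant $c>0$, it is NP-hard to approximate the cut-set bound within a factor $n^c$, both for acyclic and for reciprocal networks. For an absolute constant $\varepsilon>0$, it is NP-hard to approximate it within an additive gap $\varepsilon n$, even for layered networks with four hops. The first result combines a network that simulates a monotone circuit against all input correlations with an elementary proof that the minimum weight of a satisfying assignment of a monotone circuit is NP-hard to approximate within some polynomial factor.

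In acyclic networks, hardness within a factor $n^c$ also holds for minimizing the total power under a cut-set rate constraint and for maximizing the cut-set rate under a total power constraint. Correlation matters in typical networks as well. For a fixed rate and i.i.d.\ standard Gaussian gains known to all nodes, with high probability the least total power for reliable communication is $n^{-1/2}$ up to a factor $O(\sqrt{\log n})$, while the cut-set constraint with independent inputs requires power $\Omega(1/\log n)$. Every subnetwork that comes within a constant factor of the least power has $\Omega(n/\log^2 n)$ nodes.
\end{abstract}

\section{Introduction}

In a wireless relay network a source reaches its destination through intermediate nodes that overhear, process and retransmit one another's signals. The standard model is the Gaussian relay network, in which each node observes a noisy linear combination of the transmitted signals. Since its capacity is unknown, relaying schemes and power allocations are usually measured against the \emph{cut-set bound}~\cite{EK}. This bound is a maximum, over all joint distributions of the channel inputs, of the least mutual information across a source--destination cut.

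The relation of the bound to capacity has been studied closely. For a network with $n$ nodes the two differ by $O(n)$ bits~\cite{ADT,NNC,DDF}, and a linear difference does occur~\cite{CO,WO}. Recently, Wydaeghe~\cite{Wyd} constructed a Gaussian relay network whose capacity is a noncomputable number. The cut-set bound, in contrast, is the value of a finite convex program. That program has $2^{n-2}$ cut constraints, and the question is whether it can be solved efficiently.

Parvaresh and Etkin~\cite{PE} gave a positive answer for independent inputs. They proved that the cut function is then submodular, so that it can be minimized in polynomial time. Raja and Viswanath~\cite{RV} obtained a corresponding result for layered networks. Independent inputs exclude beamforming, and the resulting value is not in general an upper bound on capacity. It does approximate the cut-set bound within $n$ bits and within a factor $n$. An example in~\cite{PE} shows that submodularity fails for correlated inputs, and to our knowledge the complexity of the cut-set bound itself has remained open.

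In this work we show that the cut-set bound is NP-hard even to approximate. For an absolute constant $c>0$, it is NP-hard to tell whether the bound is at most $1$ or at least $n^c$. This holds for acyclic networks and for reciprocal networks (Theorem~\ref{thm:mult}). For an absolute constant $\varepsilon>0$, it is NP-hard to approximate the bound within an additive gap $\varepsilon n$ in layered networks with four hops (Theorem~\ref{thm:add}). Hence, unless $\mathrm{P}=\mathrm{NP}$, the additive gap of the algorithm in~\cite{PE} is optimal up to a constant, and its multiplicative gap is optimal up to the value of the exponent. Our constants $c$ and $\varepsilon$ are small, and we do not determine the best ones.

For a prescribed input covariance, finding the minimum cut resembles subset selection in regression, which is NP-hard~\cite{Nat}. This does not settle the question, because the covariance in the cut-set bound is optimized, and a reduction has to control every covariance. We do so with random cuts. Placing a random sample of a group of transmitters on the receiving side removes much of the group's beamforming gain, whatever their correlation. Niesen and Diggavi~\cite{ND} exploited the effect of such conditioning in the symmetric diamond network. We use it to build an OR gate, and from this gate a network whose cut-set bound measures the least number of ones in a satisfying assignment of a given monotone circuit.

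That circuit problem was studied by Alekhnovich et al.~\cite{ABMP}. The strongest earlier NP-hardness factor that we know of is $2^{(\log g)^{1-o(1)}}$ for size $g$. It is due to Dinur and Safra~\cite{DS}, uses probabilistically checkable proofs, and holds even for formulas. Umans~\cite{Umans} obtained a polynomial factor for a variant in which the function is monotone but the circuit need not be. We prove a polynomial factor for monotone circuits of unrestricted depth by a direct reduction from Subset Sum (Theorem~\ref{thm:circuit}).

Two power optimization problems were also solved in~\cite{PE} for independent inputs: minimizing the total power for a given cut-set rate, and maximizing the cut-set rate for a given total power. With correlated inputs we show that both are NP-hard to approximate within a factor $n^c$ in acyclic networks (Theorem~\ref{thm:power}).

Finally, we return to the networks with i.i.d.\ Gaussian gains that were simulated in~\cite{PE}. There the optimal powers were concentrated on a few relays, which suggested that network simplification, known for diamond networks~\cite{NOF}, might hold more widely. For a fixed rate and large $n$, we show that with high probability the cut-set bound with correlated inputs gives the true minimum power up to a factor $O(\sqrt{\log n})$. The program with independent inputs overestimates it by a factor $\Omega(\sqrt n/\log n)$, and a subnetwork needs $\Omega(n/\log^2 n)$ nodes to come within a constant factor of it (Theorem~\ref{thm:random}).

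Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:corr} develops the random cuts and the simulation of circuits. Section~\ref{sec:hard} proves the hardness results for the cut-set bound, and Section~\ref{sec:power} those for power optimization. Section~\ref{sec:random} treats random networks.

\section{Notation}
\label{sec:notation}

Logarithms are natural, rates are in nats, and $\|\cdot\|$ is the spectral norm. A network has a set $\cV$ of $n$ full-duplex single-antenna nodes, including a source $s$ and a destination $d$. Node $j$ receives
\[
Y_j=S_j+Z_j,\qquad S_j=\sum_{i\in\cV}h_{ij}X_i ,
\]
where the $Z_j$ are i.i.d.\ $\CN(0,1)$ and the gain matrix $H=(h_{ij})$ is fixed and known to all nodes. A link $i\to j$ is a pair with $h_{ij}\ne0$. The network is \emph{acyclic} if its links contain no directed cycle, and \emph{reciprocal} if $h_{ij}=h_{ji}$ for all $i,j$. In our reductions the gains are nonnegative rationals written in binary, and gains that are not specified are zero. For $A\subseteq\cV$ we write $\bX_A=(X_i)_{i\in A}$.

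We describe a \emph{cut} by its receiving side, a set $T\subseteq\cV$ with $d\in T$ and $s\notin T$. For $\bX\sim\CN(0,K)$, let $\Sigma_T=\Cov(\bS_T\mid\bX_T)$ and
\begin{align*}
F(T,K)&=I(\bX_{T^c};\bY_T\mid\bX_T)=\log\det(I+\Sigma_T),\\
Q(T,K)&=\tr\Sigma_T=\sum_{j\in T}\Var(S_j\mid\bX_T).
\end{align*}
We call $\Var(S_j\mid\bX_T)$ the \emph{cost} of node $j\in T$. It is the least mean squared error of a linear estimate of $S_j$ from $\bX_T$, and it is zero if all links into $j$ start in $T$. Self-gains, links into $s$ and links out of $d$ do not affect $\Sigma_T$.

Call $K\succeq0$ \emph{admissible} if $K_{ii}\le1$ for all $i$. Gaussian inputs are optimal in the cut-set bound~\cite[Ch.~19]{EK}, so under unit power constraints the bound equals
\[
\Cb=\max_{K\ \mathrm{admissible}}\ \min_T F(T,K).
\]
We define $\Qb$ in the same way with $Q$ in place of $F$. The quantity computed in~\cite{PE} is $C_\ind=\min_TF(T,I)$. Exchanging the maximum and the minimum gives a weaker bound that is also in common use, $\widehat C=\min_T\max_KF(T,K)\ge\Cb$.

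A \emph{monotone circuit} $\Gamma$ is an acyclic arrangement of input gates and of AND and OR gates with two distinct inputs each, with one gate designated as the output. Let $w(\Gamma)$ be the least number of inputs that must be set to true to make the output true. If $\Gamma$ has $g$ gates, inputs included, then $1\le w(\Gamma)\le g$.

\section{Cut-set function with correlated inputs}
\label{sec:corr}

We begin with some elementary properties of the cut function.

\begin{lem}
\label{lem:basic}
For every cut $T$ and every $K\succeq0$ the following hold.
\begin{itemize}
\item[(i)] $\log(1+Q(T,K))\le F(T,K)\le Q(T,K)$.
\item[(ii)] $F(T,K)$ is nondecreasing in $K$ in the semidefinite order, and $F(T,\gamma K)\ge\gamma F(T,K)$ for $0\le\gamma\le1$.
\item[(iii)] If $i\notin T$, $j\in T$, and $X_i$ has unit variance and is independent of the other inputs, then $j$ costs at least $|h_{ij}|^2$.
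\end{itemize}
\end{lem}

\begin{proof}
The eigenvalues $x_l\ge0$ of $\Sigma_T$ satisfy $1+\sum x_l\le\prod(1+x_l)\le\exp\sum x_l$, which gives (i). For each vector $v$, the number $v^\dagger\Sigma_Tv=\min_u\E|v^\dagger\bS_T-u^\dagger\bX_T|^2$ is nondecreasing and homogeneous of degree one in $K$. With the concavity of the logarithm this gives (ii). For (iii), condition on all inputs except $X_i$.
\end{proof}

The next proposition records the known guarantees for independent inputs (see, e.g.,~\cite{ADT,NNC,PE}).

\begin{prop}
\label{prop:ind}
$C_\ind\le\Cb\le\widehat C\le\min\{C_\ind+n\log2,\ nC_\ind\}$.
\end{prop}

\begin{proof}
Only the last inequality needs proof. Write $\Sigma_T=GK'G^\dagger$, where $G$ is the matrix of gains across the cut and $K'=\Cov(\bX_{T^c}\mid\bX_T)$. For admissible $K$ the diagonal entries of $K'$ are at most one. Thus $K'\preceq nI$, which gives $F(T,K)\le nF(T,I)$. Also, $\det(I+GK'G^\dagger)\le\det(I+K')\det(I+G^\dagger G)$, and $\det(I+K')\le2^n$ by Hadamard's inequality.
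\end{proof}

Our tool for handling all covariances at once is the following bound, which depends only on the powers of the sampled nodes. Its proof uses the Horvitz--Thompson estimator~\cite{HT}.

\begin{lem}
\label{lem:sample}
Let $\bX\sim\CN(0,K)$ and $S=S_0+\sum_{i\in A}h_iX_i$, where $S_0$ is any linear combination of the inputs. Let $A'$ contain each element of $A$ independently with probability $\alpha>0$. Then
\[
\E_{A'}\Var(S\mid\bX_{A'})\le\E|S_0|^2+\frac1\alpha\sum_{i\in A}|h_i|^2K_{ii}.
\]
\end{lem}

\begin{proof}
Let $\xi_i$ be the indicator of $i\in A'$, and estimate $S$ by $\sum_i(\xi_i/\alpha)h_iX_i$. The error is $S_0+\sum_i(1-\xi_i/\alpha)h_iX_i$. The coefficients $1-\xi_i/\alpha$ are independent of each other and of $\bX$, with mean zero and variance at most $1/\alpha$. All cross terms in the mean squared error therefore vanish.
\end{proof}

We want membership in $T$ to represent the truth of a gate. A strong link $a\to u$ makes it expensive to have $u\in T$ without $a\in T$, so two strong links give an AND gate. OR gates are more delicate.

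\smallskip
\noindent{\bf Example.} Let $S_u=X_a+X_b$ and $u\in T$. If $X_a=X_b\sim\CN(0,1)$, independent of the other inputs, then $u$ costs $4$ when neither $a$ nor $b$ lies in $T$, and $0$ otherwise. For this covariance, $u$ is a perfect OR gate. However, the maximization in $\Cb$ may choose independent inputs instead. Then $u$ costs $2$, $1$ or $0$ when $T$ contains none, one or both of $a$ and $b$, and the gate no longer works.
\smallskip

The following theorem uses an OR gate that is cheap, when satisfied, under every covariance.

\begin{thm}
\label{thm:sim}
Given a monotone circuit $\Gamma$ with $g\ge2$ gates, one can construct in time polynomial in $g$ an acyclic network with rational gains in $[0,g]$, and positive rationals $\lambda_i$, $i\in\cV$, with $\sum_i\lambda_i^2\le3$, such that:
\begin{itemize}
\item[(a)] there is an admissible $K_0$ with $Q(T,K_0)\ge w(\Gamma)$ for every cut $T$;
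\item[(b)] for every $K\succeq0$ there is a cut $T$ with $Q(T,K)\le w(\Gamma)\sum_i\lambda_i^2K_{ii}$.
\end{itemize}
In particular, $w(\Gamma)\le\Qb\le3w(\Gamma)$.
\end{thm}

\begin{proof}
Let $m=g^5$ and $k=m^4$. A \emph{strong} link is a link of gain $g$. The network has a source $s$ and one node for each gate, and the output gate is the destination. Each input gate has a link of gain $1$ from $s$. Each gate $u=a\wedge b$ has strong links $a\to u$ and $b\to u$. Each gate $u=a\vee b$ has its own auxiliary nodes $a_x$, $b_y$, $v_{xy}$ and $r_z$, for $x,y,z\in\Z_k$, with the following links:
\begin{align*}
&a\to a_x,\quad b\to b_y &&\text{of gain } g/m,\\
&a_x\to v_{xy},\quad b_y\to v_{xy} &&\text{strong},\\
&v_{xy}\to r_{x+y} &&\text{of gain } g/m^6,\\
&r_z\to u &&\text{strong}.
\end{align*}
Set $\lambda_s=1$, $\lambda_i=1/g$ for gate nodes, and $\lambda_i=1/(gk)$ for auxiliary nodes. There are at most $2gk^2$ auxiliary nodes, so $\sum_i\lambda_i^2\le1+1/g+2/g\le3$.

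\emph{Part (a).} In each OR gate let $X_{v_{xy}}=U_{x+y}$. Take the variables $U_z$ of all the gates, and all remaining inputs, to be independent $\CN(0,1)$. This defines $K_0$. Since $w(\Gamma)\le g$, it suffices to consider a cut with $Q(T,K_0)<g$. By Lemma~\ref{lem:basic}(iii), no strong link enters $T$ from outside. Hence each AND gate in $T$ has both of its inputs in $T$.

Suppose that an OR gate $u=a\vee b$ lies in $T$ while $a,b\notin T$. All of its nodes $r_z$ lie in $T$. Each node $a_x$ or $b_y$ in $T$ costs $g^2/m^2$, so there are fewer than $m^2$ such nodes in total. A node $v_{xy}$ can lie in $T$ only if $a_x$ and $b_y$ do. Thus at most $(m^2/2)^2=k/4$ of the nodes $v_{xy}$ lie in $T$. It follows that at least $3k/4$ of the nodes $r_z$ have none of their $k$ transmitters in $T$. For each of them $U_z$ is independent of $\bX_T$, and the cost is $(kg/m^6)^2=g^2/k$. Their total cost is at least $3g^2/4\ge g$, a contradiction.

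So each OR gate in $T$ has an input in $T$. Setting the input gates in $T$ to true therefore makes every gate in $T$ true, including the output. Hence $T$ contains at least $w(\Gamma)$ input gates, and each of them costs $1$.

\emph{Part (b).} Fix a satisfying assignment with $w(\Gamma)$ true inputs, and let $\alpha=m^{-3}$. We form a random cut $T$ that contains all true gates. For each true gate $u=a\vee b$ with $a$ true, we add all the nodes $r_z$ and $a_x$. We add each $b_y$ independently with probability $\alpha$, and we add $v_{xy}$ exactly when $b_y$ is added. If only $b$ is true, we exchange the roles of $a$ and $b$. No other nodes are added.

The true AND and OR gates cost nothing, and each true input costs at most $K_{ss}$. Consider the auxiliary nodes of a gate $u=a\vee b$ with $a$ true, the other case being symmetric. The nodes $a_x$ and $v_{xy}$ in $T$ cost nothing. The expected total cost of the nodes $b_y$ is at most
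\[
\alpha k\,(g/m)^2K_{bb}=(g^2/m)K_{bb}.
\]
The transmitters $v_{z-y,y}$ of a given $r_z$ have distinct indices $y$, so they lie in $T$ independently with probability $\alpha$. By Lemma~\ref{lem:sample}, the expected total cost of the nodes $r_z$ is at most $g^2/m^9$ times the total power of the nodes $v_{xy}$. Each gate feeds at most $g$ OR gates, so
\[
\E\,Q(T,K)\le w(\Gamma)K_{ss}+\frac{g^3}{m}\sum_{i\ \mathrm{gate}}K_{ii}+\frac{g^2}{m^9}\sum_{i\ \mathrm{auxiliary}}K_{ii}.
\]
Now $g^3/m=1/g^2$, $g^2/m^9\le1/(gk)^2$ and $w(\Gamma)\ge1$. Some realization of $T$ therefore satisfies (b).
\end{proof}

\section{Hardness of the cut-set bound}
\label{sec:hard}

We first prove that $w(\Gamma)$ is hard to approximate, and transfer this to the cut-set bound through Theorem~\ref{thm:sim}. We then treat additive approximation by a separate construction of linear size.

\subsection{Monotone circuits}

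An instance of Subset Sum consists of positive integers $a_1,\dots,a_N$ and $t$. It is \emph{solvable} if some subset of the $a_i$ has sum $t$. Deciding this is NP-complete~\cite{Karp}. We measure the size of an instance by an integer $B\ge N$ such that $t+\sum_ia_i<2^B$. We may take $B$ larger than any fixed constant.

\begin{thm}
\label{thm:circuit}
Given an instance of Subset Sum of size $B$, one can construct in time polynomial in $B$ a monotone circuit $\Gamma$ and an integer $W$ such that $w(\Gamma)\le W$ if the instance is solvable, and $w(\Gamma)\ge BW/4$ otherwise. Consequently, for some $c_0>0$ it is NP-hard to approximate $w(\Gamma)$ within a factor $g^{c_0}$ for circuits with $g$ gates.
\end{thm}

\begin{rmk}
The proof represents long integers by their residues modulo small primes, as in the fingerprints of Karp and Rabin~\cite{KR}. Recovering a solution from short, mutually consistent lists of labels is a familiar strategy; see~\cite{DKRS,BK}.
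\end{rmk}

\begin{proof}
Let $\ell=B^2$, $J=6B^6$ and $W=2BJ$, and let $\cP$ be the set of the first $J$ primes. For $1\le i\le N$, $q\in\cP$ and $y\in\Z_q$ there is an input $\gI_i(q,y)$. Its intended meaning is that the $i$th partial sum of a solution equals $y$ modulo $q$. For $p,q\in\cP$, not necessarily distinct, and for $x\in\Z_p$ and $y\in\Z_q$, define
\begin{align*}
\gB_i(p,q,x,y)&=\gI_i(q,y)\wedge\big(\gA_{i-1}(p,q,x,y)\vee\gA_{i-1}(p,q,x-a_i,y-a_i)\big),\\
\gC_i(p,x)&=\bigwedge_{q\in\cP}\ \bigvee_{y\in\Z_q}\gB_i(p,q,x,y),\\
\gA_i(p,q,x,y)&=\gB_i(p,q,x,y)\wedge\gC_i(p,x).
\end{align*}
Integer arguments are always reduced modulo the corresponding prime. The gates $\gA_0(p,q,0,0)$ are all equal to one extra input. The gates $\gA_0(p,q,x,y)$ with $(x,y)\ne(0,0)$ are all equal to the AND of $\ell J$ further inputs. The output is $\bigwedge_{p\in\cP}\gC_N(p,t)$. We expand wide gates into binary trees and bypass gates whose two inputs coincide. The primes in $\cP$ are $O(J\log J)$, so the construction takes time polynomial in $B$.

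Suppose that the instance has a solution, with partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_N=t$. Set the single extra input and all inputs $\gI_i(q,\sigma_i)$ to true. By induction on $i$, the gates $\gB_i(p,q,\sigma_i,\sigma_i)$, $\gC_i(p,\sigma_i)$ and $\gA_i(p,q,\sigma_i,\sigma_i)$ are true for all $p,q$. Hence the output is true, and $w(\Gamma)\le NJ+1\le W$.

Conversely, take a satisfying assignment with fewer than $BW/4=\ell J/2$ true inputs. We show that the instance is solvable. Say that an integer $\sigma$ \emph{explains} a gate with arguments $(p,q,x,y)$ if $\sigma\equiv x\pmod p$ and $\sigma\equiv y\pmod q$. We construct sets of primes $\cP=\cP_0\supseteq\dots\supseteq\cP_N$ with $|\cP_i|\ge J-3B^5i\ge J/2$, and sets $D_i$ of at most $\ell$ subset sums of $a_1,\dots,a_i$, such that
\begin{equation}
\label{eq:inv}
\text{every true gate $\gA_i(p,q,x,y)$ with $p,q\in\cP_i$ is explained by an element of $D_i$.}
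\end{equation}
For $i=0$ take $D_0=\{0\}$. This works because the AND of $\ell J$ inputs is false.

Given $D_{i-1}$ and $\cP_{i-1}$, let $E_i=D_{i-1}\cup(D_{i-1}+a_i)$. Let $\cP_i$ consist of the primes in $\cP_{i-1}$ modulo which the elements of the set $E_i\cup\{t\}$ are distinct. This set has at most $\ell(2\ell+1)\le3\ell^2$ pairs of elements. Each pair has a nonzero difference below $2^B$, with fewer than $B$ prime factors. So at most $3\ell^2B=3B^5$ primes are removed. By \eqref{eq:inv} for $i-1$ and the definition of $\gB_i$,
\begin{equation}
\label{eq:inv2}
\text{every true gate $\gB_i(p,q,x,y)$ with $p,q\in\cP_i$ is explained by an element of $E_i$.}
\end{equation}
Since $|\cP_i|\ge J/2$, some $q_0\in\cP_i$ has fewer than $\ell$ true inputs $\gI_i(q_0,\cdot)$. Set
\[
D_i=\{\sigma\in E_i:\ \gI_i(q_0,\sigma)\text{ is true}\}.
\]
The elements of $E_i$ are distinct modulo $q_0$, so $|D_i|<\ell$.

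To verify \eqref{eq:inv}, let $\gA_i(p,q,x,y)$ be true with $p,q\in\cP_i$. Then $\gB_i(p,q,x,y)$ is true, so by \eqref{eq:inv2} it is explained by some $\sigma\in E_i$. Since $\gC_i(p,x)$ is also true, some gate $\gB_i(p,q_0,x,y')$ is true. That gate is explained by some $\sigma'\in E_i$. Now $\sigma'\equiv x\equiv\sigma\pmod p$, and so $\sigma'=\sigma$ by the choice of $\cP_i$. Hence $\gI_i(q_0,\sigma)=\gI_i(q_0,y')$ is true and $\sigma\in D_i$. This completes the induction.

Finally, choose $p\in\cP_N$. The gate $\gC_N(p,t)$ is true, so some gate $\gB_N(p,p,t,y)$ is true. By \eqref{eq:inv2}, some $\sigma\in E_N$ satisfies $\sigma\equiv t\pmod p$. The choice of $\cP_N$ forces $\sigma=t$, and the instance is solvable. The last claim of the theorem follows from $g\le B^{O(1)}$.
\end{proof}

\subsection{Multiplicative approximation}

The network of Theorem~\ref{thm:sim} has one-way links. The next lemma imitates them with symmetric links. It uses the fact that $M$ cooperating transmitters have a power gain of $M^2$, whereas $M$ receivers have a gain of only $M$.

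\begin{lem}
\label{lem:recip}
Consider a network with $n$ nodes, nonnegative gains and no self-gains, and let $M\ge(\sum_{i,j}h_{ij})^2$ be a positive integer. One can construct a reciprocal network with $n(M+1)$ nodes whose value $\Qb{}'$ satisfies $\Qb/2\le\Qb{}'\le\Qb+1$.
\end{lem}

\begin{proof}
Replace each node $i$ by a cluster consisting of a center $i$ and $M$ satellites $(i,l)$. Join each satellite $(i,l)$ to its center with gain $M$, and to every other center $j$ with gain $h_{ij}/M$, in both directions. The source and the destination are the centers $s$ and $d$.

For the upper bound, take admissible inputs for the new network and let $\tilde X_i=\frac1M\sum_lX_{(i,l)}$. These are admissible inputs for the old network, so they have a cut $T$ of total cost at most $\Qb$. Let $T'$ be the union of the clusters of the nodes in $T$. A center $j\in T'$ receives $\sum_ih_{ij}\tilde X_i$ plus signals from its own cluster, and $\bX_{T'}$ determines $\tilde\bX_T$. The centers therefore cost at most $\Qb$ in total. A satellite $(i,l)\in T'$ costs at most $(\sum_jh_{ij})^2/M^2$, so the satellites cost at most $1$ in total.

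For the lower bound, let $\bX^\circ$ attain $\Qb$ in the old network. Let $X_{(i,l)}=(X_i^\circ+V_{il})/\sqrt2$. Take the $V_{il}$ and the inputs of the centers to be i.i.d.\ $\CN(0,1)$, independent of $\bX^\circ$. A cut that contains a center $i$ but not its satellite $(i,l)$ costs at least $M^2/2$, because of $V_{il}$. A cut that contains a satellite but not its center costs at least $M^2$. Both amounts are at least $\Qb/2$, since $\Qb\le(\sum_{i,j}h_{ij})^2\le M$. Every other cut is the union of the clusters of an old cut $T$. Conditioning further on all the $V_{il}$ shows that its centers cost at least $\frac12\sum_{j\in T}\Var(\sum_ih_{ij}X_i^\circ\mid\bX_T^\circ)\ge\Qb/2$.
\end{proof}

We can now prove our main result.

\begin{thm}
\label{thm:mult}
There is an absolute constant $c>0$ such that it is NP-hard to distinguish Gaussian relay networks with $n$ nodes and $\Cb\le1$ from those with $\Cb\ge n^c$. This holds for acyclic networks, and also for reciprocal networks, with nonnegative rational gains.
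\end{thm}

\begin{proof}
Apply Theorems~\ref{thm:circuit} and~\ref{thm:sim} to an instance of Subset Sum. In the reciprocal case apply Lemma~\ref{lem:recip} as well, noting that the sum of the gains is at most polynomial in $B$. In both cases we obtain a network with $B^{O(1)}$ nodes. It has $\Qb\le4W$ if the instance is solvable, and $\Qb\ge BW/8$ otherwise. Multiply all gains by a power of two $\theta$ with $1\le\theta^2BW/8<4$. The two cases become
\[
\Qb\le128/B\qquad\text{and}\qquad\Qb\ge1.
\]
Take $M=\lfloor B/128\rfloor$ disjoint copies of this network. Join a new source to the source of each copy, and the destination of each copy to a new destination, by links of gain $L=2^M$. In the reciprocal case these links go in both directions.

Suppose that the instance is solvable, and take any admissible $K$. In each copy choose a cut that costs at most $128/B$ for the restriction of $K$ to that copy. Let $T$ be the union of these cuts together with the new destination. No new link enters $T$ from outside, and conditioning on the other copies does not increase any cost. Hence $F(T,K)\le Q(T,K)\le1$, and so $\Cb\le1$.

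Suppose that the instance is not solvable. In each copy use inputs that attain $\Qb$, but replace the input of that copy's destination by an independent $\CN(0,1)$ variable. This only removes conditioning, so every cut of the copy still has $Q\ge1$ and hence $F\ge\log2$. Make the copies independent, and give the two new nodes independent $\CN(0,1)$ inputs. If a cut contains the source of some copy or omits the destination of some copy, then $F\ge\log(1+L^2)\ge M$ by Lemma~\ref{lem:basic}. For every other cut, $\Sigma_T$ is block diagonal over the copies and $F\ge M\log2$. Thus $\Cb\ge M\log2$. Since $n\le B^{O(1)}$, this is at least $n^c$ for a suitable $c>0$ and all large $B$.
\end{proof}

\begin{rmk}
If $\mathrm{P}=\mathrm{NP}$, then $\Cb$ can be approximated to any fixed relative accuracy in polynomial time. Indeed, if $K$ is optimal, rounding the entries of $(1-\delta)K+\frac\delta2I$ to within $\delta/(4n)$ gives a rational, positive definite, admissible $K'\succeq(1-\delta)K$. By Lemma~\ref{lem:basic}(ii), its minimum cut value is at least $(1-\delta)\Cb$. Whether some admissible positive definite $K'$ of this precision has $\det(I+\Sigma_T)$ above a given rational number for all $T$ is a question in $\Sigma_2^p$. This class equals $\mathrm P$ if $\mathrm{P}=\mathrm{NP}$, and binary search then applies.
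\end{rmk}

\subsection{Additive approximation}

To match the additive gap in Proposition~\ref{prop:ind} we need a reduction of linear size. Here we use weak correlation. A correlation $\rho$ between two transmitters gives a beamforming gain of order $\rho$, while conditioning on one of them removes only a fraction $\rho^2$ of the other's power.

Consider a simple graph with vertex set $U$, $|U|=N\ge4$, edge set $E$, and degrees $\deg v\le3$. Let $\tau$ be the size of a minimum vertex cover, and let $0<\rho\le1/6$ be rational. We form a network with the five layers $\{s\}$, $\{f_v:v\in U\}$, $U$, $E$ and $\{d\}$. The links $s\to f_v$ and $e\to d$ have gain $L=2^N$. There is a link $v\to e$ of gain $\rho$ whenever $v$ is an endpoint of $e$. The link $f_v\to v$ has a rational gain $\beta_v$ with
\[
\rho^2(\deg v+\rho)\le\beta_v^2\le\rho^2(\deg v+\rho+\rho^2).
\]
The number of nodes satisfies $2N\le n\le4N$.

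\begin{lem}
\label{lem:vc}
In this network both $\Cb$ and $\widehat C$ are within $72\rho^4N$ of $2\rho^2|E|+\rho^3\tau$.
\end{lem}

\begin{proof}
Let $\Phi=2|E|+\rho\tau$, so that $\Phi\le4N$. Let $A$ be a minimum vertex cover and $T=\{d\}\cup E\cup A$. Each edge has at most one endpoint outside $T$. So for every admissible $K$,
\[
F(T,K)\le Q(T,K)\le\sum_{v\in A}\beta_v^2+\rho^2\sum_{v\notin A}\deg v\le\rho^2\Phi+\rho^4N.
\]
This bounds $\widehat C$ from above.

To bound $\Cb$ from below, let the inputs on $U$ have covariance $I+\rho G$, where $G$ is the adjacency matrix of the graph. Let all other inputs be independent $\CN(0,1)$. A cut that contains some $f_v$ or omits some $e$ has $F\ge\log(1+L^2)\ge N\ge\rho^2\Phi$. Every other cut has the form $T=\{d\}\cup E\cup A$ with $A\subseteq U$. Let $O=U\setminus A$, and let $e(O)$ be the number of edges inside $O$. Since $\|G\|\le3$ and $\rho\le1/6$,
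\[
K':=\Cov(\bX_O\mid\bX_A)=I+\rho G_{OO}-\rho^2G_{OA}(I+\rho G_{AA})^{-1}G_{AO}\succeq I+\rho G_{OO}-18\rho^2I.
\]
Let $D$ be the $E\times O$ incidence matrix, so that $D^\dagger D=\operatorname{diag}(\deg v)_{v\in O}+G_{OO}$. Then
\begin{align*}
Q(T,K)&=\sum_{v\in A}\beta_v^2+\rho^2\tr(K'D^\dagger D)\\
&\ge\rho^2\big(2|E|+\rho|A|+2\rho\,e(O)-54\rho^2N\big)\\
&\stackrel{(a)}{\ge}\rho^2\big(\Phi-54\rho^2N\big),
\end{align*}
where (a) holds because adding one endpoint of each edge inside $O$ turns $A$ into a vertex cover.

The nonzero diagonal blocks of $\Sigma_T$ are the scalars $\beta_v^2\le4\rho^2$ and the matrix $\rho^2DK'D^\dagger$, and the off-diagonal blocks vanish. Since $\|D\|^2\le6$ and $\|K'\|\le3/2$, we have $\|\Sigma_T\|\le9\rho^2$. The inequality $\log(1+x)\ge x(1-x/2)$ now gives
\[
F(T,K)\ge\big(1-\tfrac92\rho^2\big)Q(T,K)\ge\rho^2\Phi-72\rho^4N.
\]
Together with $\Cb\le\widehat C$, this proves the lemma.
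\end{proof}

We use the following known consequence of the PCP theorem.

\begin{prop}[\cite{AK,CC}]
\label{prop:vc}
There is $\delta>0$ such that it is NP-hard to approximate $\tau$ within an additive error $\delta N$ in graphs with $N$ vertices and maximum degree three.
\end{prop}

\begin{thm}
\label{thm:add}
There is an absolute constant $\varepsilon>0$ such that it is NP-hard to approximate $\Cb$ within an additive gap $\varepsilon n$, even for layered networks with four hops. The same holds for $\widehat C$.
\end{thm}

\begin{proof}
Fix a positive rational $\rho\le\min\{1/6,\delta/144\}$ and let $\varepsilon=\rho^3\delta/8$. By Lemma~\ref{lem:vc}, an estimate of $\Cb$ or $\widehat C$ within $\varepsilon n\le\rho^3\delta N/2$ gives an estimate of $\tau$ within $\delta N/2+72\rho N\le\delta N$.
\end{proof}

The same construction shows that exponential time is needed for high accuracy.

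\begin{cor}
Under the exponential time hypothesis, no algorithm approximates $\Cb$ within an additive gap $n^{-4}$ in time $2^{o(n)}$ times a polynomial in the input length.
\end{cor}

\begin{proof}
Take $\rho=1/(300N)$. For large $N$ we have $n^{-4}\le\rho^3/4$, so such an estimate determines $\tau$ within $1/4+72/300<1/2$. Under the hypothesis, $\tau$ cannot be computed in time $2^{o(N)}$ for graphs of maximum degree three~\cite{IPZ,JS}.
\end{proof}

\section{Power optimization}
\label{sec:power}

We now replace the unit power constraints by a constraint on the total power $\tr K$. The two problems of~\cite{PE}, with correlation allowed, are
\begin{align}
\Pb(R)&=\min\{\tr K:\ K\succeq0,\ F(T,K)\ge R\text{ for all cuts }T\},\label{eq:pmin}\\
\Rb(P)&=\max\{\min\nolimits_TF(T,K):\ K\succeq0,\ \tr K\le P\}.\label{eq:rmax}
\end{align}
The formulation in~\cite{PE} also allows individual power limits. We omit them, since they can be made inactive. With $K$ restricted to be diagonal, both problems are solvable in polynomial time~\cite{PE}. Let $P_\ind(R)$ be the value of \eqref{eq:pmin} under this restriction. Since $K\preceq n\operatorname{diag}(K)$, Lemma~\ref{lem:basic}(ii) shows that the restriction changes either value by a factor of at most $n$.

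Theorem~\ref{thm:mult} does not apply directly, because the power may now be concentrated on a few nodes. The weights $\lambda_i$ in Theorem~\ref{thm:sim} take care of this.

\begin{thm}
\label{thm:power}
There is an absolute constant $c>0$ for which the following holds in acyclic Gaussian relay networks with $n$ nodes. For every fixed $R>0$, it is NP-hard to approximate $\Pb(R)$ within a factor $n^c$. When $P$ is part of the input, it is NP-hard to approximate $\Rb(P)$ within a factor $n^c$.
\end{thm}

\begin{proof}
Take the network of Theorem~\ref{thm:sim} and divide the gain of every link out of node $i$ by $\lambda_i$. Inputs $X_i$ in the old network and inputs $\lambda_iX_i$ in the new one give the same matrices $\Sigma_T$. If the former have covariance $K$, the latter have total power $\sum_i\lambda_i^2K_{ii}$. Apply Theorem~\ref{thm:sim}(a) with $K_0$ scaled by $P/3$, then Theorem~\ref{thm:sim}(b), and use Lemma~\ref{lem:basic}(i). In the new network this gives
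\[
\log\big(1+P\,w(\Gamma)/3\big)\le\Rb(P)\le P\,w(\Gamma)\qquad\text{for all }P>0.
\]
Consequently,
\[
\frac{R}{w(\Gamma)}\le\Pb(R)\le\frac{3(e^R-1)}{w(\Gamma)}.
\]
Let $\Gamma$ and $W$ be as in Theorem~\ref{thm:circuit}, and let $P=1/(BW)$. For a solvable instance we get $\Pb(R)\ge R/W$ and $\Rb(P)\le1/B$. For an unsolvable instance we get $\Pb(R)\le12(e^R-1)/(BW)$ and $\Rb(P)\ge\log(13/12)$. In both problems the two cases are separated by a factor $\Omega(B)$. Since $n\le B^{O(1)}$, we can choose $c>0$ with $n^{2c}=o(B)$.
\end{proof}

\section{Random networks and network simplification}
\label{sec:random}

Our reductions use specially built networks. In this section we show that correlation also changes the answer for the random networks simulated in~\cite{PE}. Let $P_\op(R)$ be the infimum of the average total powers at which rate $R$ can be achieved reliably, by any coding scheme. The cut-set theorem gives $\Pb(R)\le P_\op(R)$.

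Lemma~\ref{lem:sample} yields a lower bound on the power in any network.

\begin{prop}
\label{prop:spec}
In every Gaussian relay network with $\mu=\max_{i\ne d}|h_{id}|>0$,
\[
\Pb(R)\ge\frac{R}{2\mu\|H\|}.
\]
\end{prop}

\begin{proof}
Fix $K$. Let $T$ contain $d$, and each relay independently with probability $\alpha=\mu/\|H\|\le1$. The expected total cost of the relays is at most $\alpha\sum_j\E|S_j|^2\le\alpha\|H\|^2\tr K$. By Lemma~\ref{lem:sample} with $S_0=h_{sd}X_s$, the expected cost of $d$ is at most $(\mu^2/\alpha)\tr K$. So some cut has $F(T,K)\le Q(T,K)\le2\mu\|H\|\tr K$.
\end{proof}

A \emph{subnetwork} is obtained by deleting relays, which may be chosen after the gains are known.

\begin{thm}
\label{thm:random}
Fix $R>0$, and let the gains $h_{ij}$ be i.i.d.\ real $\mathcal N(0,1)$ variables, known to all nodes. With probability tending to one as $n\to\infty$, the following hold.
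\begin{itemize}
\item[(a)] $\displaystyle\frac{R}{12\sqrt{n\log n}}\le\Pb(R)\le P_\op(R)\le\frac{7e^R}{\sqrt n}$.
\item[(b)] $P_\ind(R)\ge R/(4\log n)$.
\item[(c)] For every $\nu\ge2$, every subnetwork with $\nu$ nodes has $P_\op(R)\ge R/(8\sqrt\nu\log n)$.
\end{itemize}
\end{thm}

\begin{rmk}
The upper bound in (a) uses two-hop amplify-and-forward, whose power gain of order $\sqrt n$ is due to Dana and Hassibi~\cite{DH}. The lower bounds apply to all schemes, including those that use the links between relays.
\end{rmk}

\begin{proof}
We draw the irrelevant self-gains in the same way as the other gains. A $\nu\times\nu$ matrix of i.i.d.\ $\mathcal N(0,1)$ entries has norm above $2\sqrt\nu+x$ with probability at most $e^{-x^2/2}$~\cite{DSz}. There are at most $n^{\nu-2}$ subnetworks with $\nu$ nodes. Take $x=\sqrt{2\nu\log n}$ and apply a union bound over all subnetworks and all $\nu$. For large $n$, with probability at least $1-1/n$, every subnetwork with $\nu$ nodes has a gain matrix of norm at most $2\sqrt{\nu\log n}$. With probability tending to one we also have $\|H\|\le3\sqrt n$ and $\mu\le2\sqrt{\log n}$. Proposition~\ref{prop:spec} now gives (c) and the lower bound in (a). For diagonal $K$, the cut $T=\{d\}$ has $F(T,K)\le\mu^2\tr K$, which gives (b).

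It remains to prove the upper bound in (a). By the law of large numbers, with probability tending to one,
\[
\sum_i|h_{si}h_{id}|\ge n/2,\qquad\sum_ih_{si}^2\le2n,\qquad\sum_ih_{id}^2\le2n,
\]
where the sums run over the relays. In odd time slots only the source transmits, with power $p\le1$. In even slots only the relays transmit. Relay $i$ sends its last observation multiplied by $\sqrt{p/n}\,\operatorname{sign}(h_{si}h_{id})$. The relays use total power at most $3p$ in these slots, so the average total power is at most $2p$. The even slots give the destination a scalar Gaussian channel with signal-to-noise ratio at least
\[
\frac{p\,(p/n)\,(n/2)^2}{1+2p}\ge\frac{np^2}{12}.
\]
For $p=e^R\sqrt{12/n}$, which is at most one for large $n$, the rate $\frac12\log(1+np^2/12)$ exceeds $R$. Finally, $2p\le7e^R/\sqrt n$.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:random}, fix $A\ge1$. With probability tending to one, every subnetwork that achieves rate $R$ with at most $A$ times the minimum power of the full network has $\Omega(n/\log^2n)$ nodes.
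\end{cor}

\begin{proof}
By parts (a) and (c), the number of nodes $\nu$ satisfies $\sqrt\nu\ge R\sqrt n/(56Ae^R\log n)$.
\end{proof}

This does not conflict with the simulations in~\cite{PE}, which solve the program with independent inputs for $n\le40$. It shows that, in large networks, the small subnetworks suggested by those simulations cannot be near optimal for the true minimum power.

\end{document}
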